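# Maximum Quadratic Assignment with Two Metrics: A Threshold of $(1+\sqrt{65})/8$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Quadratic Assignment Problem one seeks a permutation $\pi$ maximizing $\sum_{i\ne j}w_{ij}d_{\pi(i)\pi(j)}$, for given symmetric non-negative $n\times n$ matrices $W$ and $D$. Nagarajan and Sviridenko obtained the approximation ratio $\frac{2e}{e-1}\approx3.16$ when one matrix is a metric. We determine how far this ratio can be lowered when *both* matrices are metrics. Under the randomized Exponential Time Hypothesis (ETH), the polynomial-time threshold is
$$\rho=\frac{1+\sqrt{65}}{8}\approx1.1328.$$
For every fixed $\varepsilon>0$, the hypothesis rules out a polynomial-time $(\rho-\varepsilon)$-approximation, even when all distances between distinct points are 1, 2 or 3. Unconditionally, we give a deterministic polynomial-time $(\rho+\varepsilon)$-approximation for two arbitrary metrics. Its analysis rests on a sharp inequality for the correlation between two metrics.

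The threshold disappears in quasi-polynomial time, where we obtain the ratio $1+\varepsilon$. We also show that the Adams–Johnson linear program has worst-case integrality gap at least $4/3$ on pairs of metrics.

*Key words:* quadratic assignment; hardness of approximation; metric spaces; regularity lemma

*MSC subject classification:* 90C27, 68Q17, 68W25

## 1. Introduction

An instance of *Maximum Quadratic Assignment* (Max-QAP) is a pair of symmetric non-negative $n\times n$ matrices $W=(w_{ij})$ and $D=(d_{ij})$. A solution is a permutation $\pi$ of $[n]$, with value
$$Q(\pi)=\sum_{i\ne j}w_{ij}\,d_{\pi(i)\pi(j)}.$$
An algorithm has *ratio* $\alpha\ge1$ if its output always has value at least $\max_\pi Q(\pi)/\alpha$. A randomized algorithm must achieve this with probability at least $2/3$.

Call such a matrix a *metric* if it has zero diagonal and satisfies the triangle inequality. Distinct points may be at distance zero. Nagarajan and Sviridenko [20] gave the ratio $\tilde O(\sqrt n)$ for arbitrary matrices, and $\frac{2e}{e-1}$ when one matrix is a metric.

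This paper concerns the next case, *two-metric* Max-QAP, in which both matrices are metrics. It is the problem of aligning two finite metric spaces. Its optimal solutions are the minimizers of $\sum_{i,j}(w_{ij}-d_{\pi(i)\pi(j)})^2$, the bijective form of the Gromov–Wasserstein objective [18].

### 1.1 Our Results

Let $\rho=(1+\sqrt{65})/8$, the positive root of
$$4\rho^2=\rho+4. \tag{1}$$
Throughout, $\varepsilon>0$ is an arbitrary constant.

Our lower bound assumes the *randomized ETH*: no bounded-error algorithm decides 3SAT on formulas of size $s$ in time $2^{o(s)}$ (see [14]). Under this hypothesis, two-metric Max-QAP has no $(\rho-\varepsilon)$-approximation running in time $n^{(\log n)^{1-\delta}}$, for any fixed $\delta\in(0,1)$. The hard metrics have two sides, with distance 2 within a side and distance 1 or 3 across. This appears in Section 2.

The lower bound is tight in two respects. There is a deterministic polynomial-time algorithm with ratio $\rho+\varepsilon$, and there is an algorithm with ratio $1+\varepsilon$ running in time $n^{O_\varepsilon(\log n)}$. Neither needs any assumption on the dimension or the spread of the metrics. The second algorithm explains why we assume more than $\mathrm P\ne\mathrm{NP}$: NP-hardness of any constant ratio above 1 would give quasi-polynomial algorithms for NP.

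The main step toward the ratio $\rho+\varepsilon$ is structural. Two bounded metrics on the same set can be averaged over a partition with a bounded number of classes so that their inner product drops by a factor of at most $\rho$, up to a small additive error. To prove this, we replace the triangle inequality by a weaker inequality that survives taking geometric means of the two metrics. A single greedy matching then handles both metrics at once. These results appear in Section 3.

The guarantee of [20] holds relative to a linear program of Adams and Johnson [3]. In Section 4 we give pairs of metrics on which its integrality gap tends to $4/3>\rho$. The optimal ratio therefore cannot be proved by comparison with that relaxation.

### 1.2 Related Work

For general Max-QAP, Makarychev et al. [16] improved the ratio of [20] to $O(\sqrt n)$. They also proved hardness within $2^{\log^{1-\varepsilon}n}$, unless NP has randomized quasi-polynomial algorithms. For one metric, the ratio of [20] improved on the ratio 4 of Arkin et al. [5]. The one-metric case contains Max-Sum Dispersion, which has no polynomial-time $(2-\varepsilon)$-approximation under ETH (see Abboud et al. [2]). That bound does not apply here, because a clique together with isolated vertices is not a metric. We know of no earlier work that determines the approximability of the two-metric case.

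For bounded entries, Arora et al. [6] obtain additive error $\varepsilon n^2$ in time $n^{O(\varepsilon^{-2}\log n)}$. Dahan et al. [9] reduce the time to a polynomial for instances of bounded VC dimension. Our quasi-polynomial scheme combines [6] with a reduction that removes distant points. Limits of the Weisfeiler–Leman method for dense graph alignment are studied in [9, 11], and the hardness of Gromov–Wasserstein distances in [7].

Our reduction uses several known ideas. Birthday repetition and its second-moment analysis come from Aaronson et al. [1]. Comparing a linear system with its homogeneous version goes back to Cai et al. [8], and O'Donnell et al. [21] used it for robust isomorphism. Placing a shared random pattern in both matrices, and then taking a union bound over bijections, follows [16]. On the algorithmic side, we use the weak regularity method of Frieze and Kannan [12]. Our use of a greedy matching was suggested by its role in [20].

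**Notation.** For $n\times n$ matrices, let $\langle A,B\rangle=n^{-2}\sum_{i,j}a_{ij}b_{ij}$, and let $A^\pi$ have entries $a_{\pi(i)\pi(j)}$. We use the normalized value $q(\pi)=Q(\pi)/n^2=\langle W,D^\pi\rangle$ and write $\mathsf{opt}=\max_\pi q(\pi)$. Running times omit factors polynomial in the bit length of the entries. Apart from these symbols and $\rho$, notation is local to each section.

## 2. Hardness of Max-QAP with Two Metrics

We use the following known results.

**(A) Linear equations** (Håstad [13], Moshkovitz and Raz [19]). For every fixed $\gamma>0$, a 3SAT formula of size $s$ can be converted in polynomial time into a list of $m\le s^{1+o(1)}$ equations of the form $x+y+z=b$ over $\mathbb F_2$. If the formula is satisfiable (the *yes case*), some assignment satisfies at least $(1-\gamma)m$ equations. Otherwise (the *no case*), no assignment satisfies more than $2m/3$. By repeating the list we may assume that $m$ is even and $m\ge\max\{s,16\}$.

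**(B) Parallel repetition** (Raz [23]). There is a constant $c<1$ with the following property. If a two-prover game has four answers per question and value at most $17/18$, then its $t$-fold repetition has value at most $c^t$.

**(C) Expanders** (see [10, Section 2]). There is a constant $\Delta$ such that, for every size, one can construct in polynomial time a symmetric non-negative integer matrix with row sums $\Delta$ whose operator norm on vectors of sum zero is at most $\Delta/2$.

Fix a small rational $\eta>0$ and an integer $t$ with $c^t\le\eta$. Apply (A) with $\gamma=\eta^3/(24\Delta t^3)$, and set
$$k=\lceil t\sqrt m/\eta\rceil,\qquad \Lambda=3\Delta k^2/m.$$
Then
$$3\Delta t^2/\eta^2\le\Lambda\le12\Delta t^2/\eta^2. \tag{2}$$

### 2.1 A game with independent questions

An *occurrence* is an equation together with one of its three positions. As in [22], we join the occurrences of each variable by an expander. Entry $(u,v)$ of the matrix from (C) gives the number of *links* from occurrence $u$ to occurrence $v$. Let $z(e,e')$ count the links from occurrences in equation $e$ to occurrences in equation $e'$. The matrix $z$ is symmetric, with row sums $3\Delta$.

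In the game $\mathcal G$, the provers receive equations $e$ and $e'$ with probability $z(e,e')/(3\Delta m)$. Each returns one of the four triples in $\mathbb F_2^3$ whose sum is the right-hand side of its equation. They win if their triples agree along every link from $e$ to $e'$.

**Proposition 2.1** *In the no case, $\mathcal G$ has value at most $17/18$.*

*Proof.* Fix the two strategies, and encode the bits they give to an occurrence $u$ as $f(u),g(u)\in\{\pm1\}$. Consider one variable, and let $\bar f,\bar g$ be the means over its occurrences. For a uniformly random link $(u,v)$ of this variable, (C) gives
$$\mathbb E[f(u)g(v)]\le\bar f\bar g+\tfrac12\sqrt{(1-\bar f^2)(1-\bar g^2)}\le\bar f\bar g+\tfrac12(1-\bar f\bar g).$$
So the link shows a disagreement with probability at least $(1-|\bar f|)/4$. This is half the fraction of the variable's occurrences on which $f$ differs from its majority value.

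The assignment of majority values violates at least $m/3$ equations. Each of these contains an occurrence where $f$ differs from the majority, so such occurrences make up at least $1/9$ of the total. A uniformly random link therefore shows a disagreement with probability at least $1/18$. □

A *table* is an array $S\in[m]^{t\times k}$ of equations, and a *labeling* is an array $\alpha\in(\mathbb F_2^3)^{t\times k}$. The labeling is *valid for $S$* if each triple $\alpha_{ja}$ sums to the right-hand side of $S_{ja}$. It is *even* if each triple sums to zero.

A *test* of a pair of tables $(S,T)$ consists of a row $j$, columns $a,b$, and a link from an occurrence $(S_{ja},i)$ to an occurrence $(T_{jb},i')$. Let $\Phi_{S,T}(\alpha,\beta)$ be the vector with one coordinate $\alpha_{ja}(i)+\beta_{jb}(i')$ for each test. This map is linear in $(\alpha,\beta)$. Since links are symmetric, $\Phi_{S,T}(\alpha,\beta)=0$ if and only if $\Phi_{T,S}(\beta,\alpha)=0$.

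**Proposition 2.2** *Let $S,T$ be independent uniformly random tables.*

(i) *In the yes case, there is a family of valid labelings $(\sigma_S)$ with $\Pr[\Phi_{S,T}(\sigma_S,\sigma_T)=0]\ge1-\eta$.*

(ii) *In the no case, any two families of valid labelings $(\sigma_S)$, $(\tau_S)$ satisfy $\Pr[\Phi_{S,T}(\sigma_S,\tau_T)=0]\le2\eta$.*

*Proof.* (i) Label each equation using an assignment that violates at most $\gamma m$ equations, and flip the first bit in each violated equation. A test can be nonzero only if its link touches a violated equation. There are at most $6\gamma\Delta m$ such links. By (2), the expected number of nonzero tests is at most
$$tk^2\cdot6\gamma\Delta m/m^2=2\gamma t\Lambda\le\eta.$$

(ii) Fix a row $j$ and put $Z=\sum_{a,b}z(S_{ja},T_{jb})$, so that $\mathbb EZ=\Lambda$. Since $z$ has constant row and column sums, distinct terms of $Z$ are uncorrelated. Each term lies in $[0,3\Delta]$, so $\operatorname{Var}Z\le3\Delta\Lambda$.

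Define a *planted* distribution on row $j$ of the two tables. Choose $a,b$ uniformly, draw $(S_{ja},T_{jb})$ as a question pair of $\mathcal G$, and draw the other entries uniformly. Its density with respect to the uniform distribution is $Z/\Lambda$. The total variation distance between the two distributions is therefore
$$\tfrac12\mathbb E|Z/\Lambda-1|\le\sqrt{3\Delta/\Lambda}\le\eta/t.$$
Planting independently in all $t$ rows thus changes any probability by at most $\eta$.

In the planted distribution, condition on the planted positions and on the entries in all other positions. The families $\sigma$ and $\tau$ then define strategies for the $t$-fold repetition of $\mathcal G$, and these strategies win whenever $\Phi_{S,T}(\sigma_S,\tau_T)=0$. By Proposition 2.1 and (B), this has probability at most $c^t\le\eta$. □

### 2.2 The two metrics

The point sets are
$$V=\{(S,\alpha):\alpha\text{ is even}\},\qquad V'=\{(S,\alpha):\alpha\text{ is valid for }S\}.$$
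There are $K=m^{tk}$ tables, and each has $L=4^{tk}$ points in each set. Thus $n=KL\le K^{3/2}$.

Order the tables linearly. Give half of them the sign $\chi=1$ and the rest the sign $\chi=-1$, and let each point inherit the sign of its table. For points $(S,\alpha)$ and $(T,\beta)$ with $S<T$, both in $V$ or both in $V'$, define the *color* of the pair to be
$$\big(S,\,T,\,\Phi_{S,T}(\alpha,\beta)\big).$$

Fix a dyadic rational $h\in(1,2)$. For each color that occurs, draw an independent random variable $Y\in\{1,3\}$ with mean $h$. Since $Y^2=4Y-3$, its second moment is $4h-3$. Define $W$ on $V$ and $D$ on $V'$ by the same rule, using the same random variables:

- distinct points of equal sign are at distance 2;
- points of opposite signs are at the distance $Y$ drawn for their color.

Every triangle has side lengths $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$. Hence $W$ and $D$ are always metrics.

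**Proposition 2.3** *In the yes case, there is a bijection $\pi:V\to V'$ with*
$$\mathbb E\,q(\pi)\ge\frac{1+4h}2-9\eta-\frac4n.$$
*In the no case, every bijection $\pi:V\to V'$ satisfies*
$$\mathbb E\,q(\pi)\le\frac{4+h^2}2+18\eta+\frac9K.$$

*Proof.* Say that $\pi$ *preserves* $(x,y)$ if the pairs $\{x,y\}$ and $\{\pi(x),\pi(y)\}$ both have colors and these colors are equal. All fractions below refer to the $n^2$ ordered pairs.

In the yes case, take $\pi(S,\alpha)=(S,\alpha+\sigma_S)$, with $\sigma$ from Proposition 2.2(i). Pairs of distinct points of equal sign form a fraction $\frac12-\frac1n$, and each contributes 4. By linearity of $\Phi$, preserved pairs of opposite signs form a fraction at least $\frac12-\eta$. Each of these contributes $4h-3$ in expectation. The first bound follows.

In the no case, fix $\pi$. If $(x,y)$ is preserved, then $\pi$ either exchanges the tables of $x$ and $y$ or keeps both. In the first situation $x$ determines the table of $y$, so such pairs form a fraction at most $1/K$.

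For the second situation, define a valid labeling $\varphi(x)$ for each point $x=(S,\alpha)$. If $\pi(x)=(S,\alpha')$, let $\varphi(x)=\alpha+\alpha'$. Otherwise let $\varphi(x)$ be any labeling valid for $S$. A preserved pair whose tables $S,T$ are kept satisfies $\Phi_{S,T}(\varphi(x),\varphi(y))=0$. Choose two independent uniform points $x_S,y_S\in V$ with table $S$, for every $S$. Applying Proposition 2.2(ii) to $\sigma_S=\varphi(x_S)$ and $\tau_S=\varphi(y_S)$, and averaging, shows that these pairs form a fraction at most $2\eta$. Preserved pairs therefore contribute at most $9(2\eta+1/K)$ in total.

If $(x,y)$ is not preserved, then $w_{xy}$ and $d_{\pi(x)\pi(y)}$ are independent. Their expected product is at most $M_{xy}M_{\pi(x)\pi(y)}$, where
$$M_{xy}=\frac{2+h}2+\frac{2-h}2\chi(x)\chi(y)>0.$$
The signs are balanced, so the mean of this bound over all pairs is
$$\Big(\frac{2+h}2\Big)^2+\Big(\frac{2-h}2\Big)^2\Big(\frac1n\sum_x\chi(x)\chi(\pi(x))\Big)^2\le\frac{4+h^2}2.\qquad\square$$

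We next pass from expectations to the optimum. Group the variables $Y$ by the pair $(S,T)$ in their color. There are fewer than $K^2/2$ groups, and they are independent. One group affects at most $2L^2$ entries of each matrix, so it changes $q(\pi)$ by at most $36/K^2$. The bounded differences inequality [17] gives, for each fixed $\pi$,
$$\Pr\big[|q(\pi)-\mathbb Eq(\pi)|>\eta\big]\le2\exp(-\eta^2K^2/324).$$
Since $n\le K^{3/2}$, we have $\ln(n!)=o(K^2)$, and a union bound covers all bijections. Thus, with probability $1-o(1)$,
$$\mathsf{opt}\ge\frac{1+4h}2-11\eta\ \text{ in the yes case},\qquad \mathsf{opt}\le\frac{4+h^2}2+20\eta\ \text{ in the no case}.$$

At $h=2/\rho$, equation (1) gives
$$\frac{1+4h}{4+h^2}=\frac{\rho(\rho+8)}{4\rho^2+4}=\rho. \tag{3}$$
Choose $h$ close enough to $2/\rho$, and $\eta$ small enough, that the ratio of the two bounds exceeds $\rho-\varepsilon$. The value of a $(\rho-\varepsilon)$-approximate solution then distinguishes the two cases.

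The construction takes time polynomial in $n$, and $\log n=tk\log(4m)=s^{1/2+o(1)}$. A running time of $n^{(\log n)^{1-\delta}}$ is therefore $2^{o(s)}$. This proves the lower bound.

**Theorem 2.1** *Assume the randomized ETH, and fix $\varepsilon>0$ and $\delta\in(0,1)$. No randomized algorithm running in time $n^{(\log n)^{1-\delta}}$ approximates two-metric Max-QAP within $\rho-\varepsilon$. This holds even when all off-diagonal entries lie in $\{1,2,3\}$.*

**Remark.** The usual way to turn a graph into a metric is to use distances 1 and 2. A random distance $Y\in\{1,2\}$ has $\mathbb E[Y^2]/(\mathbb EY)^2\le9/8$, which is slightly less than $\rho$. The two-sided construction does better even though half of its distances are constant.

## 3. Algorithms for Max-QAP with Two Metrics

We first show that it is enough to handle bounded metrics with a small additive error.

**Lemma 3.1 (Reduction to bounded metrics)** *Fix $\kappa\ge1$. Suppose that, for every fixed $\eta>0$, an algorithm finds a permutation with $q(\pi)\ge\mathsf{opt}/\kappa-\eta$ for any two metrics with entries in $[0,1]$. Then for every fixed $\varepsilon>0$, one call to such an algorithm and deterministic polynomial work give a $(\kappa+\varepsilon)$-approximation for two arbitrary metrics.*

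*Proof.* We may assume that neither matrix is zero. Scale each so that its $n^2$ entries have mean 1. Let $a_i$ and $b_i$ be the row means of $W$ and $D$, and number the points so that both sequences are non-increasing. Averaging triangle inequalities gives
$$|a_i-a_j|\le w_{ij}\le a_i+a_j,\qquad a_i\ge\tfrac12. \tag{4}$$
Put $\hat w_{ij}=w_{ij}-a_i-a_j+1$. The matrix $\hat W$ has zero row and column sums, and (4) implies $|\hat w_{ij}|\le2\min\{a_i,a_j\}$. Define $\hat D$ in the same way. Expanding the objective yields
$$q(\pi)=2\ell(\pi)-1+\langle\hat W,\hat D^\pi\rangle,\qquad\text{where }\ \ell(\pi)=\frac1n\sum_ia_ib_{\pi(i)}. \tag{5}$$

Let $M=\max_\pi\ell(\pi)=\ell(\mathrm{id})$. From $\hat w_{ij}^2\le4a_ia_j$ we get $\langle\hat W,\hat W\rangle\le4$, and likewise for $\hat D$. By (5) and Cauchy–Schwarz, $\mathsf{opt}\ge2M-5$. A uniformly random permutation shows that $\mathsf{opt}\ge1$. Together these give $M\le3\,\mathsf{opt}$.

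*Fixing the distant points.* Take a small constant $\delta\in(0,1/4)$. Instances with $n<1/\delta$ are solved by enumeration. Otherwise let $B=\{1,\dots,\lceil\delta n\rceil\}$ and $\theta=|B|/n\le2\delta$.

Start from an optimal permutation. For $i=1,\dots,|B|$ in turn, exchange two values if necessary so that $i$ is mapped to $i$. Since $a$ and $b$ are sorted, no exchange decreases $\ell$. The resulting permutation $\pi'$ differs from the original on at most $2\theta n$ points.

For every $\pi$ we have $|\hat w_{ij}\hat d_{\pi(i)\pi(j)}|\le4a_jb_{\pi(j)}$. Hence the terms of $\langle\hat W,\hat D^\pi\rangle$ in any one row, or any one column, have total absolute value at most $4M/n$. Applying this to the changed rows and columns, before and after the exchanges, gives
$$q(\pi')\ge\mathsf{opt}-32\theta M. \tag{6}$$

*Separating the other points.* For $\pi$ fixing $B$ pointwise, write $q(\pi)=q_0(\pi)+q_1(\pi)$, where $q_1$ collects the pairs with both points outside $B$. For $i\in B$ and $j\notin B$,
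$$w_{ij}d_{i\pi(j)}=(w_{ij}-a_i)(d_{i\pi(j)}-b_i)+a_id_{i\pi(j)}+b_iw_{ij}-a_ib_i.$$
Summed over $j\notin B$, the last three terms do not depend on $\pi$. By (4), the first has absolute value at most $a_jb_{\pi(j)}$. So $q_0(\pi)$ is within $2\theta M$ of a quantity independent of $\pi$.

Outside $B$, all row means are at most $1/\delta$, so all distances are at most $2/\delta$. Scale the two remaining submatrices by $\delta/2$ and run the given algorithm with $\eta=\delta^3/4$. This produces a permutation $\pi$ fixing $B$ with $q_1(\pi)\ge q_1(\pi')/\kappa-\delta$. Using $q_0\ge0$ and (6),
$$q(\pi)\ge\frac{q(\pi')}\kappa-4\theta M-\delta\ge\frac{\mathsf{opt}}\kappa-36\theta M-\delta\ge\Big(\frac1\kappa-217\delta\Big)\mathsf{opt}.$$
Taking $\delta$ small enough completes the proof. □

The algorithm of Arora et al. [6] (see also [9, Section 4]) satisfies the hypothesis with $\kappa=1$, in time $n^{O(\eta^{-2}\log n)}$.

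**Corollary 3.1** *For every fixed $\varepsilon>0$, two-metric Max-QAP has a $(1+\varepsilon)$-approximation running in time $n^{O_\varepsilon(\log n)}$.*

It remains to satisfy the hypothesis with $\kappa=\rho$ in polynomial time.

### 3.1 A correlation inequality for two metrics

Put $\lambda=\rho-1$, and note that $\lambda>1/8$. For $L,r\ge0$, define
$$F(L,r)=\max_{0\le u\le r}\big\{u(r-u)-\lambda(L+u)^2\big\}.$$
The function $F$ is non-increasing in $L$, homogeneous of degree two, and at most $r^2/4$.

**Proposition 3.1** *If $r_1\ge r_2\ge0$, then $F\big(\frac{r_1+r_2}2,r_1\big)+F(r_1,r_2)\le0$.*

*Proof.* The case $r_1=0$ is trivial. By homogeneity, take $r_1=2$ and $r_2=2y$ with $y\in[0,1]$. For the first term, substitute $x=1+y+u$:
$$u(2-u)-\lambda x^2=-\rho x^2+2(2+y)x-(2+y)^2+1\le1-\frac\lambda\rho(2+y)^2.$$
Equation (1) is equivalent to $1-4\lambda/\rho=4\lambda$. Hence
$$F(1+y,2)\le4\lambda-\frac{\lambda(4y+y^2)}\rho\le4\lambda-\frac{5y^2}{8\rho}.$$
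For the second term, note that $y-2\lambda\le y-\frac14\le\frac34y$. So for $u\ge0$,
$$u(2y-u)-\lambda(2+u)^2=-\rho u^2+2(y-2\lambda)u-4\lambda\le\frac{9y^2}{16\rho}-4\lambda.$$
The two bounds sum to at most zero, because $9/16<5/8$. □

**Lemma 3.2 (Correlation inequality)** *Let $\Gamma$ be a graph with $k$ vertices and $b$ non-adjacent pairs. Let each edge $e$ carry a finitely supported random pair $(X_e,Y_e)\in[0,1]^2$. Suppose that for every triangle of $\Gamma$, with edges $e,f,g$, every choice of values from the supports of $X_e,X_f,X_g$ satisfies the triangle inequalities, and that the same holds for $Y$. Then*
$$\sum_e\mathbb E[X_eY_e]\le\rho\sum_e\mathbb E[X_e]\,\mathbb E[Y_e]+k+b.$$

*Proof.* Let $[l_e,l_e+s_e]$ and $[l'_e,l'_e+s'_e]$ be the smallest intervals containing the supports of $X_e$ and $Y_e$. In a triangle with edges $e,f,g$,
$$l_f+s_f\le l_e+l_g\qquad\text{and}\qquad l_g+s_g\le l_e+l_f.$$
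Adding these gives $2l_e\ge s_f+s_g$, and similarly $2l'_e\ge s'_f+s'_g$. This form of the constraint passes to the geometric means $L_e=\sqrt{l_el'_e}$ and $r_e=\sqrt{s_es'_e}$. Indeed, by Cauchy–Schwarz,
$$2L_e\ge\sqrt{(s_f+s_g)(s'_f+s'_g)}\ge r_f+r_g. \tag{7}$$

Next consider a single edge. Write $X_e=l_e+s_eA$ and $Y_e=l'_e+s'_eA'$ with random variables $A,A'\in[0,1]$, and let $p=\min\{\mathbb EA,\mathbb EA'\}$. Then $\mathbb E[AA']\le p$ and $\mathbb EA\,\mathbb EA'\ge p^2$, so $\operatorname{Cov}(X_e,Y_e)\le r_e^2p(1-p)$. By Cauchy–Schwarz again,
$$\mathbb E[X_e]\,\mathbb E[Y_e]\ge(l_e+ps_e)(l'_e+ps'_e)\ge(L_e+pr_e)^2.$$
Taking $u=pr_e$ in the definition of $F$, we obtain
$$\mathbb E[X_eY_e]-\rho\,\mathbb E[X_e]\,\mathbb E[Y_e]\le F(L_e,r_e)=:F_e.$$

We bound $\sum_eF_e$ with a greedy matching. Choose an edge $e=\{i,j\}$ with $r_e$ largest, and consider any other vertex $v$. Suppose that $\{i,v\}$ and $\{j,v\}$ are both edges, and name them $f,g$ so that $r_f\ge r_g$. By (7) and the choice of $e$,
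$$L_f\ge\frac{r_e+r_g}2\ge\frac{r_f+r_g}2,\qquad L_g\ge\frac{r_e+r_f}2\ge r_f.$$
Proposition 3.1 then gives $F_f+F_g\le0$. If only one of the two pairs is an edge, charge its term, which is at most 1, to the other pair. Charge $F_e\le1$ to the vertex $i$.

Now delete $i$ and $j$, and repeat while an edge remains. Every edge is accounted for once. Every vertex and every non-adjacent pair is charged at most once. Hence $\sum_eF_e\le k+b$. □

The constant $\rho$ in Lemma 3.2 is best possible. Split a large complete graph into two halves and let $X_e=Y_e$. Give this variable the value $2/3$ within a half, and values in $\{1/3,1\}$ with mean $2/(3\rho)$ across. By (3), the ratio of the two sums tends to $\rho$.

We now apply the lemma to a fixed pair of metrics. For a partition $\mathcal R$ of $[n]$, a *block* is a product of two classes. Let $A_{\mathcal R}$ be the matrix obtained from $A$ by replacing each entry with the mean of its block.

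**Lemma 3.3** *For every $\eta\in(0,1)$ there is an integer $K=K(\eta)$ with the following property. For any two metrics $W,D$ on $[n]$ with entries in $[0,1]$, some partition $\mathcal R$ with at most $K$ classes satisfies*
$$\langle W,D\rangle\le\rho\,\langle W_{\mathcal R},D_{\mathcal R}\rangle+\eta.$$

*Proof.* For bounded $n$, use the partition into singletons. Otherwise let $s=\lceil6/\eta\rceil$, and round every entry up to a multiple of $1/s$. The matrices remain metrics with entries in $[0,1]$. The left side does not decrease, and for every $\mathcal R$ the right side increases by at most $2\rho/s\le\eta/2$. It is therefore enough to treat the rounded metrics with error $\eta/2$.

Color each pair $\{i,j\}$ by $(w_{ij},d_{ij})$. There are at most $C=(s+1)^2$ colors. Set $\xi=\eta/(18+14C)$. The multicolor form of Szemerédi's regularity lemma [15] gives a partition $\mathcal R=\{V_0,V_1,\dots,V_k\}$ with these properties:

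- $k\ge1/\xi$, and $k$ is bounded in terms of $\xi$ and $C$;
- $|V_0|\le\xi n$, and $V_1,\dots,V_k$ have equal size;
- all but at most $\xi k^2$ pairs among $V_1,\dots,V_k$ are $\xi$-regular in every color.

Let $\Gamma$ be the graph on $[k]$ formed by the regular pairs. Call a color *popular* on an edge $e=\{i,j\}$ of $\Gamma$ if its density in $V_i\times V_j$ is at least $2\xi$. Let $(X_e,Y_e)$ be the color of a uniformly random pair in $V_i\times V_j$, conditioned on being popular.

The triangle counting lemma says that three $\xi$-regular bipartite graphs on three classes, each of density at least $2\xi$, contain a triangle. So any choice of popular colors on a triangle of $\Gamma$ is realized by three points. These points satisfy the triangle inequalities in both metrics, which verifies the hypothesis of Lemma 3.2.

The difference $\langle W,D\rangle-\rho\langle W_{\mathcal R},D_{\mathcal R}\rangle$ is the average over blocks, weighted by size, of
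$$\operatorname{mean}(wd)-\rho\operatorname{mean}(w)\operatorname{mean}(d). \tag{8}$$
This expression is at most 1. The blocks involving $V_0$, the diagonal blocks and the irregular blocks have total weight at most $2\xi+\xi+2\xi$.

On a regular block, the conditioning removes probability at most $2C\xi$. It therefore changes (8) by at most $2C\xi(1+2\rho)\le7C\xi$. Each edge of $\Gamma$ corresponds to two blocks, and all these blocks have the same weight, at most $1/k^2$. By Lemma 3.2, the difference is at most
$$5\xi+7C\xi+\frac2{k^2}(k+\xi k^2)\le(9+7C)\xi=\frac\eta2.\qquad\square$$

### 3.2 Algorithm for bounded metrics

We will apply Lemma 3.3 to an optimal alignment, so the algorithm does not know $\mathcal R$. Instead it partitions the two metrics separately.

The *cut norm* of $A$ is $\|A\|_\square=n^{-2}\max_{I,J\subseteq[n]}|\sum_{i\in I,j\in J}a_{ij}|$. We use the algorithmic weak regularity lemma [12], made deterministic by the cut norm approximation of [4]. For fixed $\zeta>0$ and any $A$ with entries in $[0,1]$, it finds in polynomial time a partition $\mathcal P$ with $\|A-A_{\mathcal P}\|_\square\le\zeta$. The number of classes is bounded in terms of $\zeta$.

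A *$\mathcal P$-shuffle* is a uniformly random permutation that maps each class of $\mathcal P$ to itself. If $\sigma$ is a $\mathcal P$-shuffle and $A,B$ have entries in $[0,1]$, then
$$\big|\mathbb E\langle A^\sigma,B\rangle-\langle A_{\mathcal P},B\rangle\big|\le2/n. \tag{9}$$
Indeed, $\mathbb EA^\sigma$ and $A_{\mathcal P}$ agree outside the diagonal blocks. Within a class of size $a$, they differ by at most 1 in each diagonal entry and by at most $1/a$ in every other entry.

**Algorithm.** Fix $\eta\in(0,1)$, let $K=K(\eta)$ be as in Lemma 3.3, and put $\zeta=\eta/K^2$. If $n<6/\eta$, solve the instance by enumeration. Otherwise:

(i) Compute weakly regular partitions $\mathcal P$ for $W$ and $\mathcal P'$ for $D$, with parameter $\zeta$. Put $A=W_{\mathcal P}$ and $B=D_{\mathcal P'}$.

(ii) Find a permutation $\tau$ maximizing $\langle A,B^\tau\rangle$.

(iii) Draw a $\mathcal P$-shuffle $\sigma$ and an independent $\mathcal P'$-shuffle $\sigma'$. Output $\pi=\sigma'\circ\tau\circ\sigma^{-1}$.

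The objective in step (ii) depends only on the numbers $|\tau(P)\cap P'|$ for $P\in\mathcal P$ and $P'\in\mathcal P'$. These numbers range over all non-negative integer arrays whose row and column sums are the class sizes. The arrays have bounded dimensions, so step (ii) can enumerate them in polynomial time.

**Proposition 3.2** *For two metrics with entries in $[0,1]$, the output satisfies $\mathbb E\,q(\pi)\ge\mathsf{opt}/\rho-4\eta$.*

*Proof.* For the analysis, renumber the points of $D$ so that the identity is optimal, and take $\mathcal R$ from Lemma 3.3. It has at most $K^2$ blocks. The cut norm bound therefore shows that the entries of $W_{\mathcal R}-A_{\mathcal R}$ have mean absolute value at most $K^2\zeta=\eta$. The same holds for $D_{\mathcal R}-B_{\mathcal R}$. Hence
$$\langle A,B_{\mathcal R}\rangle=\langle A_{\mathcal R},B_{\mathcal R}\rangle\ge\langle W_{\mathcal R},D_{\mathcal R}\rangle-2\eta\ge\mathsf{opt}/\rho-3\eta.$$
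In step (ii), $\tau$ does at least as well as an $\mathcal R$-shuffle does on average. So (9) gives $\langle A,B^\tau\rangle\ge\langle A,B_{\mathcal R}\rangle-2/n$.

Finally, $q(\pi)=\langle W^\sigma,(D^{\sigma'})^\tau\rangle$. Applying (9) once for each shuffle gives $\mathbb Eq(\pi)\ge\langle A,B^\tau\rangle-4/n$. Since $6/n\le\eta$, the claim follows. □

**Derandomization.** Fix the values of $\sigma$ and $\sigma'$ one at a time, each time keeping the conditional expectation of $q(\pi)$ from decreasing. Under this conditioning the shuffles stay independent, and each is uniform on the unassigned points of every class. The conditional expectation can therefore be computed exactly in polynomial time. Together with Lemma 3.1, this gives the upper bound.

**Theorem 3.1** *For every fixed $\varepsilon>0$, two-metric Max-QAP has a deterministic polynomial-time $(\rho+\varepsilon)$-approximation. Consequently, under the randomized ETH, the infimum of the ratios achievable in polynomial time is exactly $(1+\sqrt{65})/8$.*

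The degree of the polynomial depends on $\varepsilon$ through the regularity lemma and is very large. The algorithm serves to locate the threshold and is not meant for practical use.

## 4. A Remark on the LP Relaxation for Two Metrics

The relaxation of [3], in the form used in [20], has a doubly stochastic matrix $(x_{ip})$ and variables $y_{ipjq}\ge0$. Summing $y_{ipjq}$ over $i$ alone, or over $p$ alone, must give $x_{jq}$. Summing it over $j$ alone, or over $q$ alone, must give $x_{ip}$. The objective is $\sum w_{ij}d_{pq}y_{ipjq}$.

Let $n=2^{2r+1}$ with $r\ge1$. For $W$, split the points into two halves, with distance 0 within a half and distance 1 across. For $D$, identify the points with $\mathbb F_2^{2r+1}$ and let
$$f(z)=z_0+z_1z_2+z_3z_4+\dots+z_{2r-1}z_{2r}.$$
Distinct points $p,q$ are at distance 2 if $f(p+q)=1$, and at distance 1 otherwise. Both matrices are metrics.

**Integral solutions.** Every Fourier coefficient of $(-1)^f$ has absolute value 0 or $2^{-r}$. So the matrix $H$ with entries $(-1)^{f(p+q)}$ has operator norm $2^{-r}n$. Off the diagonal, $d_{pq}=\frac32-\frac12H_{pq}$. If $\pi$ maps the two halves of $W$ to the sets $I$ and $J$, then
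$$Q(\pi)=\tfrac34n^2-\mathbf 1_I^{\top}H\mathbf 1_J\le\big(\tfrac34+2^{-r-1}\big)n^2.$$

**A fractional solution.** In each metric, classify the ordered pairs as *diagonal*, *short* or *long*, where the last two refer to the smaller and larger off-diagonal distance. The function $f$ is balanced and $f(0)=0$. So in both metrics, every row and column contains $1$, $n/2-1$ and $n/2$ pairs of the three types. Write $n_c$ for the count of type $c$.

Set $x_{ip}=1/n$. Set $y_{ipjq}=1/(n\,n_c)$ if $(i,j)$ and $(p,q)$ have the same type $c$, and $y_{ipjq}=0$ otherwise. Summing over any one index gives $1/n$, so this solution is feasible. It also satisfies $y_{ipjq}=y_{jqip}$. Each of the $n^2/2$ long pairs of $W$ contributes 2 to the objective, for a total of $n^2$.

**Proposition 4.1** *The supremum of the integrality gap of the Adams–Johnson relaxation over pairs of metrics is at least $4/3$.*

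## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, Proceedings of CCC, 2014; arXiv:1401.6848.

[2] A. Abboud, V. Cohen-Addad, E. Lee and P. Manurangsi, Improved approximation algorithms and lower bounds for search-diversification problems, arXiv:2203.01857, 2022.

[3] W. P. Adams and T. A. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, DIMACS Series in Discrete Mathematics and Theoretical Computer Science, 16, 1994.

[4] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM J. Comput., 35, 2006, 787–803.

[5] E. M. Arkin, R. Hassin and M. Sviridenko, Approximating the maximum quadratic assignment problem, Information Processing Letters, 77, 2001, 13–16.

[6] S. Arora, A. Frieze and H. Kaplan, A new rounding procedure for the assignment problem with applications to dense graph arrangement problems, Mathematical Programming, 92, 2002, 1–36.

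[7] J. Breitung, T. Gervens and J. Pörzgen, Graph distortion distances, Gromov–Hausdorff and the hardness of Gromov–Wasserstein, arXiv:2610.16926, 2026.

[8] J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, Combinatorica, 12, 1992, 389–410.

[9] A. Dahan, M. Grohe, D. Neuen and T. Novotný, Robust graph isomorphism, quadratic assignment and VC dimension, arXiv:2604.12584, 2026.

[10] I. Dinur, The PCP theorem by gap amplification, J. ACM, 54(3), 2007.

[11] Edit distance and domination within Weisfeiler–Leman classes, preprint, arXiv:2612.11574, 2026.

[12] A. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica, 19, 1999, 175–220.

[13] J. Håstad, Some optimal inapproximability results, J. ACM, 48, 2001, 798–859.

[14] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci., 63, 2001, 512–530.

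[15] J. Komlós and M. Simonovits, Szemerédi's regularity lemma and its applications in graph theory, in Combinatorics, Paul Erdős is Eighty, Vol. 2, 1996, 295–352.

[16] K. Makarychev, R. Manokaran and M. Sviridenko, Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm, ACM Trans. Algorithms, 10(4), 2014; arXiv:1403.7721.

[17] C. McDiarmid, On the method of bounded differences, in Surveys in Combinatorics, 1989, 148–188.

[18] F. Mémoli, Gromov–Wasserstein distances and the metric approach to object matching, Found. Comput. Math., 11, 2011, 417–487.

[19] D. Moshkovitz and R. Raz, Two-query PCP with subconstant error, J. ACM, 57(5), 2010.

[20] V. Nagarajan and M. Sviridenko, On the maximum quadratic assignment problem, Mathematics of Operations Research, 34, 2009, 859–868.

[21] R. O'Donnell, J. Wright, C. Wu and Y. Zhou, Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs, Proceedings of SODA, 2014.

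[22] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci., 43, 1991, 425–440.

[23] R. Raz, A parallel repetition theorem, SIAM J. Comput., 27, 1998, 763–803.
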